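\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=2.6cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathbb A}
\newcommand{\M}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}{\operatorname{av}}
\newcommand{\DS}{\operatorname{DS}}
\newcommand{\var}{\operatorname{Var}}
\allowdisplaybreaks
\begin{document}

\begin{center}
{\bf\LARGE Multi-Step Forecasting of Sparse High-Dimensional\\[3pt] Vector Autoregressions:\\[5pt] Minimax Rates and a Phase Transition}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Forecasting is a main use of high-dimensional vector autoregressive (VAR) models, and row-wise sparsity of the coefficient matrix is usually regarded as sufficient for it. This paper determines how accurately such a model can be forecast $h$ steps ahead. Consider $n$ observations of a $d$-dimensional Gaussian VAR whose coefficient matrix has at most $s$ non-zero entries per row and spectral norm at most $\rho<1$. The minimax excess forecast risk is shown to be
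$\rho^{2h}\min\{1,\,s(\log d+\sqrt{s^{h-1}\log d})/n\}$.
The bounds match up to constants, except for a factor of at most $(\log\log d)^3$ over a short range of horizons. A phase transition occurs at $s\rho^4=1$. Below it, the parametric rate holds at all horizons. Above it, the best uniform rate has exponent $4\log(1/\rho)/\log s$. Iterated and direct Lasso forecasts both miss this exponent, by a factor of at least two, while a new polynomial-time forecast attains it. Column-wise sparsity removes the phase transition.
\end{abstract}

\section{Introduction}
Regularized estimation of sparse vector autoregressive (VAR) models is well understood; see Basu and Michailidis (2015), Kock and Callot (2015) and Han et al.\ (2015). Which kind of sparsity is needed depends on what the fitted model is used for. Krampe and Paparoditis (2020) drew the following distinction. Row-wise sparsity, which limits the number of series entering each equation, gives consistent forecasts. To estimate the second-order structure of the process they add column-wise sparsity, which limits the number of equations that each series enters.

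The first half of this distinction rests on one-step forecasts. At horizon $h$, a row-wise sparse system with $s$ regressors per equation may have $s^h$ relevant predictors, whose joint contribution decays geometrically. It is then unclear what accuracy is possible, and whether one should iterate a one-step model or regress directly at horizon $h$. This paper answers both questions. We find the minimax risk as a function of the horizon, show that neither of the two standard Lasso forecasts attains it, and construct a forecast that does. Under row-wise sparsity alone, a correctly specified and geometrically mixing VAR may be forecastable only at a nonparametric rate. With column-wise sparsity this cannot happen.

We use the following notation. For a vector, $\|x\|_0$ is the number of non-zero entries, $\|x\|_l$ is the $\ell_l$ norm, and $x_H$ is the restriction to an index set $H$. The unit vectors are $e_j$. For a matrix, $\|B\|_2$, $\|B\|_F$, $\|B\|_1$, $\|B\|_\infty$ and $\|B\|_{\max}$ are the spectral norm, the Frobenius norm, the largest absolute column sum, the largest absolute row sum and the largest absolute entry. Throughout,
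\[ L=\log d,\qquad d\ge n\ge 3,\qquad s\ge 2, \]
and $\rho\in(0,1)$ and $\kappa\ge1$ are fixed. Positive constants $c,C$ may change from line to line. They depend only on $\rho$ and $\kappa$ unless stated otherwise.

Let $X_1,\dots,X_n$ be observations from the stationary $d$-dimensional process
\begin{equation}\label{var}
X_t=AX_{t-1}+\eps_t,\qquad \eps_t\ \text{i.i.d.}\ N(0,\Sigma),\qquad \kappa^{-1}I_d\preceq\Sigma\preceq\kappa I_d,
\end{equation}
and let $\Gamma=\var(X_t)$. Higher orders are treated in Section~\ref{sec.p}. The best forecast of the first component $X_{n+h;1}$ is $b_h^\top X_n$, where
\[ b_h=(A^\top)^he_1 . \]
The mean squared error of any forecast $\hat X=\hat X(X_1,\dots,X_n)$ exceeds that of the best one by $E(\hat X-b_h^\top X_n)^2$. We call this quantity the risk of $\hat X$. The coefficient matrices considered are
\[
\M(s,r,\rho)=\Big\{A\in\R^{d\times d}:\ \max_j\|A^\top e_j\|_0\le s,\ \ \max_l\|Ae_l\|_0\le r,\ \ \|A\|_2\le\rho\Big\}.
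\]
The case $r=d$ is row-wise sparsity. The case $r=s$ is the strict row- and column-wise sparsity of Krampe and Paparoditis (2020). On these classes $\|b_h\|_2\le\rho^h$, so the forecast $\hat X=0$ has risk at most $C\rho^{2h}$.

\section{Different Forecasting Strategies for Sparse VAR Models}
An \emph{iterated} forecast estimates $A$ and reports $e_1^\top\hat A^hX_n$. A \emph{direct} forecast regresses $X_{t+h;1}$ on $X_t$. In fixed dimension the comparison is classical: iteration is more efficient under correct specification, and direct regression is more robust to misspecification. See Ing (2003), Marcellino et al.\ (2006) and, for a recent analysis, Somalwar et al.\ (2026).

In high dimensions, the row-wise Lasso of Kock and Callot (2015) satisfies $\|\hat A-A\|_\infty=O_P(s\sqrt{L/n})$ up to logarithmic factors. Han et al.\ (2015) obtain a bound of this type for the Dantzig estimator. Krampe and Paparoditis (2020) threshold such estimators and, under column-wise sparsity, control all induced matrix norms. Powers of $A$ have been studied mainly for inference on single entries; see Krampe et al.\ (2020) and Dettaa and Wang (2024). The latter authors stress that sparsity of $A$ does not pass to $A^h$. Their theory assumes row- and column-wise sparsity together with geometric decay of $\|A^h\|_1$ and $\|A^h\|_\infty$. We know of no earlier minimax analysis of how the forecast risk of a sparse VAR depends on the horizon.

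Our first result gives the limits of the two standard strategies. By the Lasso we mean a minimizer of half the average squared residual plus $\lambda\|\cdot\|_1$. We consider the range of $\lambda$ for which the usual error bounds are proved.

\begin{prop}\label{prop.std}
Let $\Sigma=I_d$, $2s^h\le d$, $n\ge Cs^2L$ and $\lambda\ge C\sqrt{L/n}$, with $C$ large. Let the estimators be computed from $X_1,\dots,X_{n-1}$.
\begin{enumerate}
\item[(i)] For some $A\in\M(s,d,\rho)$, the iterated forecast based on the row-wise Lasso, thresholded or not, has risk at least $c\rho^{2h}\min\{1,s^hL/n\}$.
\item[(ii)] For some $A\in\M(s,1,\rho)$, the direct Lasso forecast has risk at least $c\min\{\rho^{2h},s^hL/n\}$.
\end{enumerate}
\end{prop}

Since $b_h$ can have $s^h$ non-zero entries, one might expect the factor $s^h$ to be unavoidable. The next section shows that the correct growth is $s^{h/2}$.

\section{Minimax Rates for Multi-Step Forecasts}
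Define
\[ R_h(r)=\inf_{\hat X}\ \sup_{A,\Sigma}\ E(\hat X-b_h^\top X_n)^2 . \]
The infimum is over all measurable functions of $X_1,\dots,X_n$. The supremum is over $A\in\M(s,r,\rho)$ and over all $\Sigma$ in \eqref{var} whose inverse has at most $s$ non-zero entries per row. The restriction on $\Sigma^{-1}$ is dropped in Section~\ref{sec.p}.

\begin{thm}\label{thm.low}
Let $s,h\le n$ and $\min\{s^h,n^2\}\le d^{2/3}$, and let $d$ exceed an absolute constant. Then for every $r\ge1$,
\[
R_h(r)\ \ge\ c\,\rho^{2h}\min\Big\{1,\ \frac sn\Big(L+\min\big\{r,\sqrt{s^{h-1}L}\,\big\}\Big)\Big\}.
\]
This holds even if it is known that $\Sigma=I_d$ and that $A$ is nilpotent with non-negative entries.
\end{thm}

\begin{thm}\label{thm.up}
Let $n\ge Cs^6L^2$ with $C$ large. Then for all $h\ge1$ and $r\ge1$,
\begin{align}
R_h(d)&\le C\rho^{2h}\min\Big\{1,\ \frac sn\Big(h^3L+\sqrt{s^{h-1}L}\Big)\Big\},\label{up1}\\
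R_h(r)&\le C\rho^{2h}\min\{1,\ h^2srL/n\}.\label{up2}
\end{align}
Both bounds are attained by forecasts computable in polynomial time.
\end{thm}

For $r=d$ the two theorems agree up to constants if $h$ is bounded or if $s^{h-1}\ge h^6L$. The remaining horizons satisfy $h\le C\log\log d$, and there the bounds differ by a factor of at most $Ch^3$.

The rate has the following explanation. Through $h-1$ steps, the target can depend on the sum of $N=s^{h-1}$ series. Call a series a \emph{hub} if it enters $k$ of their equations, each with a coefficient of order $n^{-1/2}$. These coefficients are individually invisible, but they add up in $b_h$. The rows have room for $sN/k$ hubs, which together contribute a risk of order $\rho^{2h}sk/n$ if they are missed. The row-wise Lasso misses them even for $k=N$. By pooling equations, a hub can be found among $d$ candidates once $k$ exceeds a multiple of $\sqrt{NL}$, and not before. Column-wise sparsity enforces $k\le r$.

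We now describe the forecast that attains \eqref{up1}. Write $\av_I$ for the average over $t\in I$, and
\[ \DS(\hat\Gamma,\hat\gamma,\lambda)\in\operatorname{argmin}\{\|x\|_1:\ \|\hat\Gamma x-\hat\gamma\|_\infty\le\lambda\} \]
for the Dantzig selector of Cand\`es and Tao (2007). An estimator that is undefined on a given sample is set to zero. Below, $C_1,C_2,C_3$ are sufficiently large constants and $c_0$ is a sufficiently small one, chosen in this order. We forecast zero unless
\begin{equation}\label{small}
s\big(h^3L+\sqrt{s^{h-1}L}\big)\le c_0n .
\end{equation}
Under \eqref{small}, choose disjoint blocks of consecutive times in $\{3,\dots,n\}$, each followed by a gap of length $\lceil C_3L\rceil$. Two blocks $I_1,I_2$ have length $\lfloor n/5\rfloor$. For each $k=0,\dots,h-1$, three blocks $J_k,J_k',J_k''$ have length
\[ m_k=\big\lfloor (n/40)\max\{h^{-1},(h-k)^{-2}\}\big\rfloor . \]
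Since $3\sum_km_k\le n/5$ and $hL\le c_0n$, the blocks and gaps fit into the sample.

\medskip\noindent
\emph{Step 1: a thresholded estimator of $A$.} Put $\lambda=C_1\sqrt{L/n}$ and $U_t=(X_t^\top,X_{t-1}^\top)^\top$. For $j,l\le d$ compute
\[
\tilde A^\top e_j=\DS(\av_{I_1}X_{t-1}X_{t-1}^\top,\ \av_{I_1}X_{t-1}X_{t;j},\ \lambda),\qquad
\hat\theta_l=\DS(\av_{I_1}U_tU_t^\top,\ e_l,\ \lambda).
\]
Let $w_t\in\R^d$ have entries $w_{t;l}=\hat\theta_l^\top U_t$, and set
\[ \check A=\tilde A+\av_{I_2}(X_t-\tilde AX_{t-1})w_{t-1}^\top . \]
Obtain $\hat A$ by soft thresholding the entries of $\check A$ at level $\tau=C_2\sqrt{L/n}$. Put $\hat\eps_t=X_t-\hat AX_{t-1}$.

\medskip\noindent
\emph{Step 2: a corrected product with $A^\top$.} Fix $k$ and let $N=s^k$. Given $u\in\R^d$ with $\|u\|_2\le1$ and $\|u\|_1\le\sqrt N$, let $P$ be diagonal with $P_{jj}=\min\{1,\sqrt N|u_j|\}^{1/2}$. Compute
\[
S_l=\av_{J_k}P\hat\eps_tw_{t-1;l},\qquad S_l'=\av_{J_k'}P\hat\eps_tw_{t-1;l},\qquad T_l=S_l^\top S_l',\qquad l\le d .
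\]
Let $H$ index the $q=\lceil s\sqrt{NL}\rceil$ largest $T_l$; these are the suspected hubs. Regress $u^\top\hat\eps_t$ on $X_{t-1;H}$ by least squares over $J_k''$, and pad the coefficients with zeros to get $\hat\delta\in\R^d$. Put
\[ \Phi_k(u)=\hat A^\top u+\hat\delta . \]

\noindent
\emph{Step 3: recursion over the horizon.} Let $\Pi_k$ be the Euclidean projection onto the convex set $\mathcal B_k=\{x:\|x\|_2\le\rho^k,\ \|x\|_1\le\rho^ks^{k/2}\}$. Set
\[ \hat b_0=e_1,\qquad \hat b_{k+1}=\Pi_{k+1}\big(\rho^k\Phi_k(\rho^{-k}\hat b_k)\big),\qquad \hat X=\hat b_h^\top X_n . \]

Several ingredients have precedents. Step 1 combines CLIME (Cai et al., 2011), debiasing (Zhang and Zhang, 2014), innovations as instruments (see Dettaa and Wang, 2024) and the thresholding of Krampe and Paparoditis (2020). Ben Taieb and Hyndman (2014) adjust iterated forecasts by direct regressions. Screening by Euclidean norms appears in Collier and Dalalyan (2017), who estimate a sum of vectors most of which vanish; here every summand is sparse and none need vanish. The lower bound for a single hub uses the mixture calculation of Baraud (2002) and Cai and Low (2004).

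Maximizing over the horizon yields the phase transition.

\begin{cor}\label{cor}
Fix $s$ and put $\alpha=4\log(1/\rho)/\log s$. Let $n\to\infty$ with $d\ge n^3$ and $L^2=o(n)$. Then, with constants that may also depend on $s$,
\begin{equation}\label{phase}
\sup_{h\ge1}R_h(d)\ \asymp\ \frac{\log d}{n}+\Big(\frac{\sqrt{\log d}}{n}\Big)^{\alpha},
\qquad\text{whereas}\qquad \sup_{h\ge1}R_h(s)\ \asymp\ \frac{\log d}{n}.
\end{equation}
If $\alpha\ne1$, the first rate is also the minimax risk over $\M(s,d,\rho)$ for the cumulated long-run forecast $\sum_{h\ge1}b_h^\top X_n$. If $\alpha<1$ and $1\le r\le n$, then $\sup_hR_h(r)$ equals $r^{1-\alpha}/n$ up to powers of $\log d$.
\end{cor}

Table~\ref{tab} compares \eqref{phase} with Proposition~\ref{prop.std}. For $s=4$ and $\rho=0.7$, the optimal forecast has the parametric rate. The exponent of $1/n$ is then at most $0.52$ for the iterated forecast and at most $0.34$ for the direct one. The range of useful horizons also doubles. The worst-case risk of the iterated forecast is at least of the order of that of the zero forecast from $h\approx\log_s(n/L)$ on. For the optimal forecast this happens only at $h\approx2\log_s(n/\sqrt L)$.

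\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
Forecast & Risk at the worst horizon & Rate $L/n$ at all horizons\\ \hline
Direct Lasso & $\gtrsim(L/n)^{\alpha/(2+\alpha)}$ & never\\
Iterated Lasso & $\gtrsim L/n+(L/n)^{\alpha/2}$ & only if $s\rho^2\le1$\\
Optimal, row-wise sparsity & $\asymp L/n+(\sqrt L/n)^{\alpha}$ & if and only if $s\rho^4\le1$\\
Optimal, row- and column-wise & $\asymp L/n$ & always\\ \hline
\end{tabular}
\caption{Worst-case rates for fixed $s$ and $\rho$, with $d\ge n^3$ polynomial in $n$.}\label{tab}
\end{table}

\subsection{Higher orders and the effects of the process parameters}\label{sec.p}
A simpler correction achieves the same exponential dependence on $h$ under weaker assumptions. Consider a Gaussian VAR$(p)$ process with any $\Sigma$ as in \eqref{var}. Let $W_t=(X_t^\top,\dots,X_{t-p+1}^\top)^\top$, let $\A$ be the companion matrix, and put $b_k=(\A^\top)^ke_1$. Assume that, for some $K\ge1$ and $M\ge\rho$,
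\begin{equation}\label{powers}
\|\A^k\|_2\le K\rho^k,\qquad \|\A^k\|_\infty\le KM^k,\qquad k\ge0 .
\end{equation}
Values $M>1$ are allowed. In Theorem~\ref{thm.p}, constants may also depend on $p$ and $K$.

Let $\hat\A$ be any estimator computed from the first third of the sample. From the rest take blocks $J_0,\dots,J_{h-1}$ of length $m=\lfloor n/(3h)\rfloor$, each preceded by a gap of length $\lceil C_3L\rceil$. With $\lambda=C_1\sqrt{L/m}$ and $\hat b_0=e_1$, define
\begin{equation}\label{simple}
\hat b_{k+1}=\hat\A^\top\hat b_k+\DS\Big(\av_{J_k}W_{t-1}W_{t-1}^\top,\ \av_{J_k}W_{t-1}(W_t-\hat\A W_{t-1})^\top\hat b_k,\ \lambda\|\hat b_k\|_2\Big).
\end{equation}
A single $\ell_1$ correction of this kind is familiar from transfer learning; see Bastani (2021).

\begin{thm}\label{thm.p}
Assume \eqref{powers}, and let $\|\hat\A-\A\|_\infty\le\eta$ with probability at least $1-\pi_n$. Suppose that $hL/n$, $h\eta$ and $h^2\eta\lambda(M/\rho)^{h-1}$ are at most a small constant $c$. Then, with probability at least $1-\pi_n-Cd^{-4}$, the estimator \eqref{simple} satisfies
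\[ \|\hat b_h-b_h\|_2^2\le Ch^2\,\eta\lambda\,(M\rho)^{h-1}. \]
\end{thm}

Only an $\|\cdot\|_\infty$ bound is required of $\hat\A$, so approximately sparse models are covered. On $\M(s,d,\rho)$ we may take $K=1$, $M=\rho\sqrt s$ and $\eta=Cs\sqrt{L/n}$. The bound is then within a factor $Ch^{5/2}\sqrt L$ of that in Theorem~\ref{thm.low}.

In general, the error decays with the horizon as soon as $M\rho<1$. This is weaker than the geometric decay of $\|\A^k\|_\infty$ assumed in earlier work. The base $M\rho$ cannot be improved for any $M\in[\rho,\rho\sqrt s]$; see the remark after the proof of Theorem~\ref{thm.low}.

\subsection{Conclusions}
Row-wise sparsity gives parametric forecast accuracy at all horizons if $s\rho^4\le1$, provided the forecast is corrected for weak influences shared by many equations. Beyond this threshold no method does so when $d\ge n^3$ is polynomial in $n$. Column-wise sparsity, which Krampe and Paparoditis (2020) introduced with second-order characteristics in mind, therefore also determines the rate for forecasting. Our results are for Gaussian innovations. The forecast of Theorem~\ref{thm.up} uses $s$, $\rho$ and $\kappa$, and we have not tried to optimize the condition $n\ge Cs^6L^2$.

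\section{Proofs}
We begin with the deviation bounds used throughout. They apply to a bounded number of stacked lags of $X_t$, because $\|A\|_2\le\rho$, or \eqref{powers}, bounds the spectral density.

\begin{lem}\label{lem.dev}
Let $V_t$ be a centered stationary Gaussian process of dimension at most $Cd$, with spectral density satisfying $\sup_\omega\|f_V(\omega)\|_2\le C$. For a block $I$ of length $m\ge L$, put $\hat\Gamma=\av_IV_tV_t^\top$ and $G=\hat\Gamma-E\hat\Gamma$. For fixed vectors $x,y$, a fixed matrix $B$ and a fixed index set $H$ with $|H|\le m$, each of the following holds with probability at least $1-Cd^{-8}$.
\begin{enumerate}
\item[(a)] $|x^\top Gy|\le C\|x\|_2\|y\|_2\sqrt{L/m}$.
\item[(b)] $\|BGy\|_2^2\le C\|y\|_2^2\,(\|B\|_F^2+L\|B\|_2^2)/m$.
\item[(c)] $\|G_{HH}\|_2\le C\sqrt{(|H|+L)/m}$.
\item[(d)] If $\var(V_t)\succeq cI$ and $m\ge CL$, then $\|z\|_2^2\le Cz^\top\hat\Gamma z+C(L/m)\|z\|_1^2$ for all $z$.
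\end{enumerate}
\end{lem}

\begin{proof}
Proposition 2.4(a) of Basu and Michailidis (2015) states that, for unit vectors $x,y$ and $a\ge0$,
\[ \Pr\big(|x^\top Gy|>6\pi a\sup_\omega\|f_V(\omega)\|_2\big)\le6\exp(-cm\min\{a,a^2\}). \]
Hence, over any $e^\zeta$ fixed pairs of unit vectors with $\zeta\le Cm$, the maximum of $|x^\top Gy|$ is at most $C\sqrt{(\zeta+L)/m}$ with the stated probability. This gives (a). A $1/4$-net with $9^{|H|}$ points gives (c).

For (b), order the right singular vectors of $B$ by decreasing singular value and split them into groups of size $\lceil L\rceil$. By $1/2$-nets, the projection of $Gy$ onto the span of each group has squared norm at most $C\|y\|_2^2L/m$. The largest squared singular value in a group is at most the average over the preceding group. These largest values therefore sum to at most $\|B\|_2^2+\|B\|_F^2/L$, which proves (b).

For (d), let $k=\lfloor c'm/L\rfloor\ge1$. Nets for all index sets of size at most $2k$ give $\|G_{HH}\|_2\le C\sqrt{c'}$ for all of them at once. Splitting $z$ into groups of $k$ coordinates of decreasing modulus yields $|z^\top Gz|\le C\sqrt{c'}(\|z\|_2+\|z\|_1/\sqrt k)^2$. Now take $c'$ small.
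\end{proof}

If (d) holds and $kL\le cm$, then $z^\top\hat\Gamma z\le\|z\|_1\|\hat\Gamma z\|_\infty$ gives the usual implication
\begin{equation}\label{cone}
\|z\|_1\le4\sqrt k\|z\|_2,\quad \|\hat\Gamma z\|_\infty\le2\lambda
\quad\Longrightarrow\quad \|z\|_2\le C\sqrt k\,\lambda,\quad\|z\|_1\le Ck\lambda .
\end{equation}
Let $\beta$ be $k$-sparse. The premise holds for the error of the Dantzig selector if $\|\hat\Gamma\beta-\hat\gamma\|_\infty\le\lambda$. It holds for the error of the Lasso if $\|\hat\Gamma\beta-\hat\gamma\|_\infty\le\lambda/2$.

\medskip
All lower bounds use the following \emph{tree models}, in which $\Sigma=I_d$. Identify some coordinates with the nodes of a tree that has root $1$ and $h-1$ further levels. Of these levels, $g$ are branching: every node of the preceding level has $s$ children, and its row of $A$ has the entry $\rho/\sqrt s$ at each child. At the other levels every node of the preceding level has one child, with entry $\rho$. There are $N=s^g$ leaves.

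The coordinates outside the tree are called sources. Their rows of $A$ vanish, so they form a standard Gaussian white noise $Z_t$. The leaves $Y_t\in\R^N$ satisfy $Y_t=BZ_{t-1}+\eps_t^Y$ for a matrix $B$. Rows belonging to non-leaf nodes have supports disjoint from those of all other rows. Therefore
\begin{equation}\label{tree}
\|A\|_2\le\max\{\rho,\|B\|_2\},\qquad b_h^\top X_n=\rho^{h-1}N^{-1/2}\,\mathbf 1^\top BZ_n .
\end{equation}
Moreover $A^{h+1}=0$, and $\Gamma e_l=e_l$ for every source $l$.

\begin{proof}[Proof of Proposition~\ref{prop.std}]
Since $\eps_n$ is independent of the fitted coefficient vector $\hat b$ and of $X_{n-1}$, the risk is at least $E\|\hat b-b_h\|_2^2$. We use tree models with $g=h-1$, which need at most $2s^h$ coordinates.

(i) Let $B$ have $s$ non-zero columns, all of whose entries equal $\beta=\min\{\lambda/4,\rho s^{-h/2}\}$. Then $\|B\|_2\le\rho$. Let $\hat\Gamma$ be the Gram matrix of the regressors and $z=(A-\hat A)^\top e_j$. By Lemma~\ref{lem.dev} and \eqref{cone}, with probability at least $1/2$ we have, for all $j$,
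\[ \|\av X_{t-1}\eps_{t;j}\|_\infty\le\lambda/4,\qquad \|(\hat\Gamma-\Gamma)z\|_\infty\le C\sqrt{L/n}\;s\lambda\le\lambda/4 . \]
Suppose $\hat A_{jl}\ne0$ for a source $l$. The optimality condition of the Lasso and $\Gamma e_l=e_l$ give
$|\lambda\operatorname{sign}(\hat A_{jl})+\hat A_{jl}-A_{jl}|\le\lambda/2$. This is impossible because $|A_{jl}|\le\lambda/4$. So the source columns of $\hat A$ vanish, also after thresholding, and hence so do those of $\hat A^h$. The squared error is then at least $\|b_h\|_2^2=\rho^{2h-2}s^h\beta^2$.

(ii) Give each leaf $s$ sources of its own. Choose a common coefficient, at most $\rho/\sqrt s$, such that the $s^h$ non-zero entries of $b_h$ equal $\min\{\lambda/2,\rho^hs^{-h/2}\}$. We have $EX_tX_{t+h;1}=\Gamma b_h=b_h$ and $h\le2L\le n/2$. Apply Lemma~\ref{lem.dev}(a) to $(X_{t+h},X_t)$. With probability at least $1/2$ it gives $\|\av X_tX_{t+h;1}\|_\infty<\lambda$, so the Lasso returns zero. The squared error is then $\min\{s^h\lambda^2/4,\rho^{2h}\}$.
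\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.low}]
Take a tree model whose last $g$ levels are branching, where $g\le h-1$ is maximal subject to $s^{g+1}\le n^2$. Then $sN\le d^{2/3}$ and $h\le d^{2/3}$. The tree has at most $h+2N\le d/2$ nodes. We show that every forecast has worst-case risk at least
\begin{equation}\label{lowN}
c\rho^{2h}\min\Big\{1,\ \frac sn\Big(L+\min\{r,\sqrt{NL}\}\Big)\Big\}.
\end{equation}
This suffices. Either $N=s^{h-1}$, or $s\sqrt N>n$, in which case replacing $N$ by $s^{h-1}$ does not change \eqref{lowN}.

\emph{Reduction to regression.} Let $\mathcal D$ consist of the $2n$ independent pairs $(Z_{t-1},Y_t)$, $-n<t\le n$, and the innovations of the non-leaf tree nodes. These innovations carry no information about $B$. Since $h\le n$, the sample is a known function of $(\mathcal D,Z_n)$, and $Z_n$ is independent of $\mathcal D$. For a forecast of finite risk, define the statistic $\hat b=E(\hat XZ_n\mid\mathcal D)$. By \eqref{tree} and Bessel's inequality, the risk is at least $E\|\hat b-b\|_2^2$, where $b=\rho^{h-1}N^{-1/2}B^\top\mathbf 1$.

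\emph{The prior.} Take an integer $1\le k\le\min\{r,N\}$ and $\beta>0$ with $sk\beta^2\le\rho^2$. Put $\nu=\lfloor sN/(2k)\rfloor$, so that $sN/(4k)\le\nu\le d^{2/3}/2$. Form $\nu$ disjoint pools of $Q=\lfloor d^{1/3}\rfloor$ sources each. Draw a hub $l_a$ uniformly from pool $a$, independently over $a$. Independently of the hubs, draw $(F_1,\dots,F_\nu)$ uniformly from the tuples of $k$-sets of leaves that cover no leaf more than $s$ times. Such tuples exist, as one sees by assigning leaves cyclically. Set
\[ B=\beta\sum_{a=1}^\nu\mathbf 1_{F_a}e_{l_a}^\top . \]
Then $\|B\|_2^2\le\|B\|_1\|B\|_\infty\le sk\beta^2\le\rho^2$, so $A\in\M(s,r,\rho)$.

\emph{Information about one hub.} Fix $a$, condition on $(l_{a'},F_{a'})$ for all $a'\ne a$, and subtract their contributions from $Y_t$. At most $\nu k/s\le N/2$ leaves are already covered $s$ times. The set $F_a$ is uniform among the $k$-subsets of the other $N'\ge N/2$ leaves. Let $P_l$ be the law of the resulting data given $l_a=l$, and let $P_0$ be their law without hub $a$. By convexity,
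\begin{equation}\label{kl1}
\mathrm{KL}(P_l\|P_0)\le nk\beta^2 .
\end{equation}
For a second bound, condition on the sources and let $z\in\R^{2n}$ be the path of source $l$. If $F_a'$ is an independent copy of $F_a$, the likelihood ratio has conditional second moment
\[ E\exp\big(\beta^2\|z\|_2^2\,|F_a\cap F_a'|\big)\le\Big(1+\frac k{N'}\big(e^{\beta^2\|z\|_2^2}-1\big)\Big)^k \]
under $P_0$. Here we used that sampling with replacement dominates sampling without replacement in the convex order (Hoeffding, 1963, Theorem 4). The conditional divergence is at most the logarithm of this moment. If $n\beta^2\le1/4$, then $Ee^{\beta^2\|z\|_2^2}=(1-2\beta^2)^{-n}\le1+4n\beta^2$, and so
\begin{equation}\label{kl2}
\mathrm{KL}(P_l\|P_0)\le8nk^2\beta^2/N .
\end{equation}

\emph{Conclusion.} Suppose that \eqref{kl1} or \eqref{kl2} bounds the divergence by $L/10$. By Fano's inequality, every guess of $l_a$ is wrong with probability at least $1-(L/10+\log2)/\log Q\ge1/2$. On pool $a$ the vector $b$ equals $\gamma e_{l_a}$, where $\gamma=\rho^{h-1}k\beta/\sqrt N$. The possible values are $\sqrt2\gamma$ apart, so this pool contributes at least $\gamma^2/4$ to the Bayes risk. Summing over pools, the Bayes risk is at least
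\[ \nu\gamma^2/4\ \ge\ \rho^{2h-2}sk\beta^2/16 . \]
First take $k=1$ and $\beta^2=\min\{\rho^2/s,\,L/(10n)\}$, and use \eqref{kl1}. This gives $c\rho^{2h}\min\{1,sL/n\}$, which proves \eqref{lowN} if $N<L$. If $N\ge L$, take also $k=\min\{r,\lfloor\sqrt{NL}\rfloor\}$ and $\beta^2=\min\{\rho^2/(sk),\,1/(80n)\}$, and use \eqref{kl2}. This gives $c\rho^{2h}\min\{1,sk/n\}$. The larger of the two bounds yields \eqref{lowN}.
\end{proof}

\noindent\emph{Remark.} The proof of \eqref{lowN} applies to every tree model with $h\le n$ and $hsN\le d^{2/3}$. Given $M=\rho s^{\phi/2}$ with $\phi\in[0,1]$, let level $j$ be branching when $\lfloor\phi j\rfloor>\lfloor\phi(j-1)\rfloor$. Any $k$ consecutive levels contain at most $\phi k+1$ branching ones, and $\|B\|_\infty\le\rho\sqrt s$. So \eqref{powers} holds with $K=s$. Also $s\sqrt N\ge(M/\rho)^{h-1}$. Hence \eqref{lowN} with $r=d$ is at least $c\min\{\rho^{2h},(M\rho)^{h-1}\sqrt L/n\}$, which has the same base as Theorem~\ref{thm.p}.

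\begin{proof}[Proof of Theorem~\ref{thm.up}]
We first prove \eqref{up1}. If \eqref{small} fails, the zero forecast suffices, so assume \eqref{small}.

\emph{1. Independent blocks.} Let $\Gamma_j=\var(X_j\mid X_0)\succeq\Sigma$ for $j\ge1$. The mutual information between $X_0$ and $X_j$ is
\[ \tfrac12\log\det\big(I_d+\Gamma_j^{-1}A^j\Gamma(A^j)^\top\big)\le Cd\rho^{2j}. \]
Consider the $3h+2$ data blocks, each with its two preceding observations, together with $X_n$. Apply Pinsker's inequality and the Markov property at each gap. For large $C_3$, their joint law is within total variation distance $d^{-4}$ of the product of its marginals. We can therefore couple them with independent copies, with failure probability at most $d^{-4}$.

The loss never exceeds $4\rho^{2h}\|X_n\|_2^2$, and $E\|X_n\|_2^4\le Cd^2$. By the Cauchy--Schwarz inequality, failure of the coupling adds at most $C\rho^{2h}/d$ to the risk. This is negligible because $d\ge n$. Under independence the risk is at most $\|\Gamma\|_2\,E\|\hat b_h-b_h\|_2^2$.

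From now on the blocks are independent, and Lemma~\ref{lem.dev} is applied to one block conditionally on the others. It is used at most $Cd^3$ times. Since $\|\hat b_h-b_h\|_2\le2\rho^h$ always, the event that some application fails is negligible too. We argue on its complement.

\emph{2. The thresholded estimator.} The rows of $A$ are feasible in Step 1 by Lemma~\ref{lem.dev}(a). So \eqref{cone} gives $\|(\tilde A-A)^\top e_j\|_2\le C\sqrt s\,\lambda$. Define $\theta_l\in\R^{2d}$ by
\[ \theta_l^\top U_t=e_l^\top\Sigma^{-1}(X_t-AX_{t-1}). \]
Then $\var(U_t)\theta_l=e_l$, $\|\theta_l\|_0\le s+s^2$ and $\|\theta_l\|_2\le C$. Also $\var(U_t)\succeq cI$, because $(\eps_t,X_{t-1})$ is the image of $U_t$ under an invertible map of bounded norm. Hence $\|\hat\theta_l-\theta_l\|_2\le Cs\lambda$ in the same way. Put $\gamma_l=E(X_tU_t^\top)\hat\theta_l$. Then
\begin{equation}\label{gam}
\|\hat\theta_l\|_2\le C,\qquad\|\gamma_l-e_l\|_2^2\le Cs^2L/n .
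\end{equation}
Given the first block, $\check A_{jl}-A_{jl}$ has mean $e_j^\top(A-\tilde A)(\gamma_l-e_l)$. This is at most $Cs^{3/2}L/n\le C\sqrt{L/n}$ in modulus. Lemma~\ref{lem.dev}(a) bounds the fluctuation, so $\|\check A-A\|_{\max}\le\tau$. After soft thresholding, $\Delta=A-\hat A$ satisfies
\begin{equation}\label{del}
|\Delta_{jl}|\le\min\{|A_{jl}|,2\tau\}.
\end{equation}
For any matrix $B$ with $s$-sparse rows, the Cauchy--Schwarz inequality gives $\|Bx\|_2^2\le s\sum_{j,l}B_{jl}^2x_l^2$. Thus
\begin{equation}\label{col}
\|B\|_2^2\le s\max_l\|Be_l\|_2^2 .
\end{equation}
In particular, $\|\Delta\|_2^2\le s$.

\emph{3. Finding the hubs.} Consider Step 2 for a given $k$ and for a vector $u$ that is independent of its three blocks. Write $m=m_k$ and
\[ \psi=\psi_k=(L+\sqrt{NL})/m . \]
Since $s\ge2$ and $\sum_{j\ge1}j2^{-j/4}<\infty$, the choice of $m_k$ gives
\begin{equation}\label{sum}
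\sum_{k<h}\sqrt{\psi_k}\le\frac C{\sqrt n}\sum_{k<h}\Big(\sqrt{hL}+(h-k)(s^kL)^{1/4}\Big)
\le C\Big(\frac{h^3L+\sqrt{s^{h-1}L}}n\Big)^{1/2}.
\end{equation}
By \eqref{small}, $s\psi\le Cc_0$ is small. Our aim is to prove
\begin{equation}\label{step}
\|\Phi_k(u)-A^\top u\|_2^2\le Cs\psi .
\end{equation}

The weights satisfy $\|P\|_2\le1$ and $\|P\|_F^2\le\sqrt N\|u\|_1\le N$. Moreover $u=Pv$ for a vector $v$ with
\[ \|v\|_2^2\le\|u\|_2^2+\|u\|_1/\sqrt N\le2 . \]
Put $D=P\Delta$ and $a_l=\|De_l\|_2^2$. By \eqref{del} and $\|\Delta\|_2^2\le s$,
\begin{equation}\label{frob}
\sum_la_l=\|D\|_F^2\le CNsL/n,\qquad \|D\|_2^2\le\min\{s,\,CNsL/n\}\le Cs\sqrt{NL/n}.
\end{equation}
Using $s\sqrt{NL}\le n$ and $n\ge s^6L^2$, we obtain
\begin{equation}\label{rem}
\|D\|_F^2+s^2L\|D\|_2^2\le C\sqrt{NL}.
\end{equation}
Since $\hat\eps_t=\Delta X_{t-1}+\eps_t$, we can write $S_l=\mu_l+\xi_l$ with
\[ \mu_l=D\av_{J_k}X_{t-1}w_{t-1;l},\qquad \xi_l=P\av_{J_k}\eps_tw_{t-1;l}. \]
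Their conditional means are $D\gamma_l$ and $0$. Lemma~\ref{lem.dev}(b), \eqref{gam} and \eqref{rem} give
\[
\|\mu_l-De_l\|_2^2\le C\,\frac{\|D\|_F^2+s^2L\|D\|_2^2}{m}\le C\psi,\qquad \|\xi_l\|_2^2\le C\,\frac{N+L}m .
\]
The same bounds hold for $S_l'=\mu_l'+\xi_l'$. Now
\[ T_l=\mu_l^\top\mu_l'+\xi_l^\top S_l'+\mu_l^\top\xi_l' . \]
The first term differs from $a_l$ by at most $C(\sqrt{a_l\psi}+\psi)$. In each of the other two terms the factors come from different blocks. By Lemma~\ref{lem.dev}(a), their moduli sum to at most
\[
C\sqrt{L/m}\,\big(\|S_l'\|_2+\|\mu_l\|_2\big)\le C\sqrt{L/m}\,\Big(\sqrt{a_l}+\sqrt\psi+\sqrt{(N+L)/m}\Big)\le C\big(\sqrt{a_l\psi}+\psi\big).
\]
Consequently $|T_l-a_l|\le a_l/2+C\psi$ for all $l$. For $l\notin H$, the definition of $H$ and \eqref{frob} now yield
\begin{equation}\label{out}
\frac{a_l}2\le T_l+C\psi\le\frac1q\sum_{l'\in H}T_{l'}+C\psi\le\frac{CNsL}{nq}+C\psi\le C\psi .
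\end{equation}

\emph{4. The least squares correction.} Let $\delta=\Delta^\top u=D^\top v$, so that $\Phi_k(u)-A^\top u=\hat\delta-\delta$. Apply \eqref{col} to the columns of $D$ outside $H$. With \eqref{out} this gives
\[ \|\delta_{H^c}\|_2^2\le2s\max_{l\notin H}a_l\le Cs\psi\le C . \]
The regression in Step 2 is
\[ u^\top\hat\eps_t=\delta_H^\top X_{t-1;H}+z_t,\qquad z_t=u^\top\eps_t+\delta_{H^c}^\top X_{t-1;H^c}, \]
and $H$ is independent of the block $J_k''$. Since $(q+L)/m\le2s\psi$ is small, Lemma~\ref{lem.dev}(c) shows that the Gram matrix has eigenvalues at least $1/(2\kappa)$. Moreover $\|EX_{t-1;H}z_t\|_2\le\|\Gamma\|_2\|\delta_{H^c}\|_2$. Lemma~\ref{lem.dev}(b), with $B$ the projection onto the coordinates $X_{t-1;H}$, then gives
\[
\|\hat\delta_H-\delta_H\|_2^2\le C\|\av_{J_k''}X_{t-1;H}z_t\|_2^2\le C\|\delta_{H^c}\|_2^2+C(q+L)/m\le Cs\psi .
\]
This proves \eqref{step}.

\emph{5. The recursion.} We have $\|b_k\|_0\le s^k$ and $\|b_k\|_2\le\rho^k$, so $b_k\in\mathcal B_k$. The vector $u=\rho^{-k}\hat b_k$ is admissible in Step 2 and depends only on blocks used before stage $k$. Projection onto $\mathcal B_{k+1}$ does not increase the distance to $b_{k+1}$. Hence \eqref{step} implies
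\[ \|\hat b_{k+1}-b_{k+1}\|_2\le\rho\,\|\hat b_k-b_k\|_2+C\rho^k\sqrt{s\psi_k}. \]
Therefore $\|\hat b_h-b_h\|_2\le C\rho^{h-1}\sum_{k<h}\sqrt{s\psi_k}$, and \eqref{sum} proves \eqref{up1}.

\emph{6. Column-wise sparsity.} If $h\tau\sqrt{sr}>1$, the zero forecast satisfies \eqref{up2}. Otherwise use only Step 1 and forecast with $\Pi_h((\hat A^\top)^he_1)$. Parts 1 and 2 apply to its two blocks without \eqref{small}. For $A\in\M(s,r,\rho)$, \eqref{del} and \eqref{col} give $\|\Delta\|_2\le2\tau\sqrt{sr}\le2/h$. Hence
\[ \|\hat A^h-A^h\|_2\le h(\rho+2/h)^{h-1}\|\Delta\|_2\le Ch\rho^h\tau\sqrt{sr}, \]
which proves \eqref{up2}. Both forecasts use only polynomially many linear programs, least squares fits and convex projections.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Put $x_h=s^{h/2}$, so that $\rho^{2h}=x_h^{-\alpha}$. By \eqref{up1},
\begin{equation}\label{xh}
R_h(d)\le Ch^3\rho^{2h}L/n+Cx_h^{-\alpha}\min\{1,x_h\sqrt L/n\}\le CL/n+C(\sqrt L/n)^{\min\{\alpha,1\}}.
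\end{equation}
For the lower bound, apply Theorem~\ref{thm.low} at $h=1$ and at the first $h$ with $x_h\ge n/\sqrt L$. The statement on $R_h(s)$ follows from \eqref{up2} and from Theorem~\ref{thm.low} at $h=1$.

For the long-run forecast, add the forecasts for all horizons; only finitely many are non-zero. By Minkowski's inequality, the root of the risk is at most the sum over $h$ of the square roots of the middle expression in \eqref{xh}. The first terms contribute $C\sqrt{L/n}$. For $\alpha\ne1$ the second terms form two geometric series, whose sum is of the order of the largest term. The lower bound carries over because, in a tree model, $b_k$ is known for $k<h$ and vanishes for $k>h$.

Finally, let $\alpha<1$ and $r\le n$. Since $R_h(r)\le R_h(d)$, Theorem~\ref{thm.up} gives
\[ R_h(r)\le Ch^3L\,x_h^{-\alpha}\min\{r,x_h\}/n\le CL^4r^{1-\alpha}/n . \]
Theorem~\ref{thm.low}, at the first $h$ with $x_h\ge r$, gives $R_h(r)\ge cr^{1-\alpha}/n$.
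\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.p}]
Given $W_0$, the vector $(\eps_p,\dots,\eps_1)$ is an invertible affine function of $W_p$, whose linear part has norm at most $1+pK$. So $\var(W_t)\succeq\var(W_j\mid W_0)\succeq cI$ for $j\ge p$. The coupling in the proof of Theorem~\ref{thm.up} therefore applies to the Markov chain $W_t$. We may treat the first third of the sample and the blocks $J_k$ as independent.

Let $\delta_k=(\A-\hat\A)^\top\hat b_k$. By Lemma~\ref{lem.dev}(a), $\delta_k$ is feasible in \eqref{simple}. Let $z_k$ be the Dantzig selector minus $\delta_k$. Minimality and Lemma~\ref{lem.dev}(d) give
\[
\|z_k\|_1\le2\eta\|\hat b_k\|_1,\qquad \|z_k\|_2^2\le C\lambda\|\hat b_k\|_2\|z_k\|_1+C\lambda^2\|z_k\|_1^2 .
\]
Since $\hat b_{k+1}=\A^\top\hat b_k+z_k$, we have $\hat b_k-b_k=\sum_{j<k}(\A^\top)^{k-1-j}z_j$.

Put $y=\eta\lambda(M/\rho)^{h-1}\le1$. We show by induction that $\|\hat b_k\|_1\le2KM^k$ and $\|\hat b_k\|_2\le2K\rho^k$ for $k\le h$. This is clear for $k=0$. If it holds for all $j<k$, then $\|z_j\|_1\le4K\eta M^j$ and $\|z_j\|_2^2\le C\rho^{2j}y$ for these $j$. By \eqref{powers},
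\[
\|\hat b_k-b_k\|_1\le4K^2k\eta M^{k-1},\qquad \|\hat b_k-b_k\|_2\le Ck\rho^{k-1}\sqrt y .
\]
As $h\eta$ and $h^2y$ are small, these bounds are at most $KM^k$ and $K\rho^k$, which completes the induction. The second bound at $k=h$ is the assertion.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. \emph{Bernoulli} 8, 577--606.

Bastani, H. (2021). Predicting with proxies: transfer learning in high dimension. \emph{Management Science} 67, 2964--2984.

Basu, S. and Michailidis, G. (2015). Regularized estimation in sparse high-dimensional time series models. \emph{Ann. Statist.} 43, 1535--1567.

Ben Taieb, S. and Hyndman, R. J. (2014). Boosting multi-step autoregressive forecasts. \emph{Proc. 31st International Conference on Machine Learning}.

Cai, T. T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. \emph{J. Amer. Statist. Assoc.} 106, 594--607.

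Cai, T. T. and Low, M. G. (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. \emph{Ann. Statist.} 32, 552--576.

Cand\`es, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. \emph{Ann. Statist.} 35, 2313--2351.

Collier, O. and Dalalyan, A. S. (2017). Minimax estimation of a multidimensional linear functional in sparse Gaussian models and robust estimation of the mean. arXiv:1712.05495.

Dettaa, E. and Wang, E. (2024). Sparse VARs do not imply sparse local projections: robust inference for high-dimensional Granger causality. arXiv:2410.04330.

Han, F., Lu, H. and Liu, H. (2015). A direct estimation of high dimensional stationary vector autoregressions. \emph{J. Mach. Learn. Res.} 16, 3115--3150.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.

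Ing, C.-K. (2003). Multistep prediction in autoregressive processes. \emph{Econometric Theory} 19, 254--279.

Kock, A. B. and Callot, L. (2015). Oracle inequalities for high dimensional vector autoregressions. \emph{J. Econometrics} 186, 325--344.

Krampe, J. and Paparoditis, E. (2020). Statistical estimation of high-dimensional vector autoregressive models. arXiv:2006.05345.

Krampe, J., Paparoditis, E. and Trenkler, C. (2020). Structural inference in sparse high-dimensional vector autoregressions. arXiv:2007.15535.

Marcellino, M., Stock, J. H. and Watson, M. W. (2006). A comparison of direct and iterated multistep AR methods for forecasting macroeconomic time series. \emph{J. Econometrics} 135, 499--526.

Somalwar, A., Lee, B. D., Pappas, G. J. and Matni, N. (2026). Statistical efficiency of single- and multi-step models for forecasting and control. arXiv:2603.23465.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{J. R. Stat. Soc. B} 76, 217--242.

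\endgroup
\end{document}
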